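\documentclass[11pt]{article}
\usepackage[leqno]{amsmath}
\usepackage{amssymb,amsthm,mathrsfs}
\usepackage[margin=1.1in]{geometry}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\sE}{\mathscr E}
\newcommand{\sL}{\mathscr L}
\newcommand{\e}{\varepsilon}
\newcommand{\les}{\leqslant}
\newcommand{\ges}{\geqslant}
\newcommand{\one}{\mathbf 1}
\newcommand{\Hcl}{\overline{\{A_0,A_1\}}^{\,H}}
\newcommand{\tn}[1]{|\mkern-1.5mu|\mkern-1.5mu|#1|\mkern-1.5mu|\mkern-1.5mu|}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\diag}{diag}

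\begin{document}

\title{\bf Two Conductors Whose $H$-Closure\\ Is Not Generated by Lamination}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract:} When the leading coefficient of a scalar elliptic operator is designed from two materials, the relaxed controls take their values in the $H$-closure of two symmetric positive definite matrices. This set is known to be generated by laminates if the two matrices are ordered, and for every pair in dimension two. We prove that in each dimension $n\ges4$ this fails for a nonempty open set of pairs. An explicit periodic mixture of four laminates has an effective matrix that is not a limit of laminates, whatever their rank, normals and volume fractions. The proof rests on an energy inequality that holds for laminates and fails for the mixture; it is obtained by writing the fields of a laminate as stochastic integrals. As a consequence, relaxation by lamination does not always produce an optimal control. The case $n=3$ is left open.

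\medskip
\noindent{\bf Keywords:} elliptic operator, $H$-convergence, $H$-closure, lamination, anisotropic conductors, relaxed control, martingale.

\medskip
\noindent{\bf AMS Mathematics Subject Classification.} 35B27, 49J45, 49J20, 74Q20, 60G44.

\section{Introduction}

Let a bounded Lipschitz domain $\Omega\subseteq\R^n$ be filled with two heat conducting materials of fixed orientation. Their conductivities $A_0$ and $A_1$ are real symmetric positive definite matrices. A design is a control $a(\cdot)\in L^\infty(\Omega;\{A_0,A_1\})$, and the steady temperature due to a source $f$ solves
\begin{equation}\label{state}
-\nabla\cdot\big(a(x)\nabla y(x)\big)=f\quad\hbox{in }\Omega,\qquad y\big|_{\partial\Omega}=0.
\end{equation}
Optimization problems for $a(\cdot)$ often have no solution, and one relaxes them by $H$-convergence. Recall that a sequence of uniformly bounded and uniformly elliptic symmetric coefficients $H$-converges to $a^*(\cdot)$ if, for each $f\in W^{-1,2}(\Omega)$, the solutions of \eqref{state} converge weakly in $W^{1,2}_0(\Omega)$ to the solution for $a^*(\cdot)$. There is a compact set of matrices $\Hcl$, independent of $\Omega$ and called the {\it $H$-closure} (or $G$-closure) of the pair, such that
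\begin{equation}\label{local}
\overline{L^\infty(\Omega;\{A_0,A_1\})}^{\,H}=L^\infty\big(\Omega;\Hcl\big);
\end{equation}
see \cite[Section 2.1]{Allaire} and \cite[Section 4.1]{LY}. Thus the relaxed controls are known once this set is known.

The basic way to produce elements of the $H$-closure is lamination. Fine layers of $A'$ and $A''$, in proportions $1-\rho$ and $\rho\in(0,1)$ and with unit normal $e$, have the effective matrix
\begin{equation}\label{lam}
\mathcal H[A',A'';\rho,e]=(1-\rho)A'+\rho A''-\frac{\rho(1-\rho)(A'-A'')ee^\top(A'-A'')}{e^\top[\rho A'+(1-\rho)A'']e}.
\end{equation}
A {\it laminate} is the result of finitely many such operations, starting from $A_0$ and $A_1$. Both ingredients of each operation may be laminates themselves. Let $\sL(A_0,A_1)$ be the closure of the set of effective matrices of laminates. Then $\sL(A_0,A_1)\subseteq\Hcl$.

Lou and Yong \cite{LY} optimize the principal eigenvalue over the set \eqref{local}. Without a volume constraint their problem is trivial unless the pair is {\it unordered}, that is, unless both $A_0\les A_1$ and $A_1\les A_0$ fail. They derive optimality conditions from variations of the form \eqref{lam}, and they note that sequential laminates, in which the same pure phase is added at every step, need not fill the $H$-closure. This leads to the following question.

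\medskip
\noindent{\bf Problem (L).} Is $\sL(A_0,A_1)=\Hcl$ for every pair $A_0,A_1$?
\medskip

We show that the answer is negative. Let $n\ges4$, let $e_1,\dots,e_n$ be the standard basis, and let $\theta,\nu>0$ be small. Throughout the paper,
$$g=e_1-e_3,\qquad p=e_2-e_4,\qquad \kappa=\frac1{200},\qquad \e=\theta^2,$$
and we consider the pair
\begin{equation}\label{pair}
\begin{aligned}
A_0&=\diag(\e^{-1},\e,\e,\e,1,\dots,1)+\nu\kappa\big(\theta\,gg^\top+\theta^{-1}pp^\top\big),\\
A_1&=\diag(1,1,\e,\e,1,\dots,1)-\nu\,pp^\top .
\end{aligned}
\end{equation}

\begin{theorem}\label{main}
Let $n\ges4$.

{\rm(i)} There is a $\theta_0>0$ with the following property. For each $\theta\in(0,\theta_0)$ and all sufficiently small $\nu>0$, the pair \eqref{pair} admits a matrix
$$A^*\in\Hcl\setminus\sL(A_0,A_1).$$
One may take for $A^*$ the effective matrix of the periodic mixture constructed in Section 3.

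{\rm(ii)} The pairs with $\sL(A_0,A_1)\ne\Hcl$ form an open set. This set contains pairs in which $A_1=I$ and $A_0$ is diagonal with exactly one diagonal entry less than $1$.
\end{theorem}

The idea is as follows. The pair \eqref{pair} is chosen so that, in any composite whose effective matrix is close to $A^*$, a certain complex temperature $y$ nearly satisfies equations of Cauchy--Riemann type in the planes $(x_1,x_2)$ and $(x_3,x_4)$. Consider the Jacobian $\im(\overline{\partial_1y}\,\partial_3y)$. In a laminate, a suitable truncation of this Jacobian is the first component of a gradient. Using that gradient as a test field gives an inequality for the effective matrix. Our mixture consists of two families of layers on the {\it same} scale. They produce a moir\'e pattern, because of which the average of the Jacobian along $x_1$ is a nonconstant function of $x_3$. The first component of a periodic gradient cannot behave in this way, and the mixture violates the inequality.

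Problem (L) has an affirmative answer for two isotropic phases, by Murat and Tartar \cite{Tartar} and Lurie and Cherkaev \cite{LC}. The same holds for ordered anisotropic phases, by Milton and Kohn \cite{MK} and Grabovsky \cite{Grabovsky}. In the plane it holds for all pairs. This follows from \cite{Grabovsky} and the work of Nesi \cite{Nesi}; a proof covering every planar pair is in \cite[Theorem 12]{Bogdan1}. Theorem \ref{main} shows that for $n\ges4$ it is enough for the ordering to fail in one direction.

Laminates are known to be insufficient in richer settings. Milton \cite[Section 31.9]{MiltonBook} turned the example of \v Sver\'ak \cite{Sverak} into an elastic composite of seven phases that no laminate reproduces, and he asked in \cite{MiltonOpen} what happens with two phases. Briane and Nesi \cite{BN} studied a property of the fields in conducting laminates, the positivity of their determinant, that general geometries lack. Recently Bogdan \cite{Bogdan1} gave a planar two-phase example for a system of two coupled potentials, improving an example of Cao with sixteen potentials that is described there. In \cite{Bogdan1,Bogdan2} he also found scalar two-phase geometries that no single laminate matches at several pairs of conductivities simultaneously. At each fixed pair of real conductivities, however, those geometries are matched by a laminate. To our knowledge, Theorem \ref{main} is the first negative result for one real scalar equation and one fixed pair of phases.

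Several of our tools are borrowed. The energy in Section 2.2 is an instance of the translation method \cite{Tartar,LC}. The use of waves interacting on one scale goes back to \cite{Sverak}, and periodic mixtures of laminates serve as competitors in Cao's example and in \cite{Bogdan2}. For the correspondence between laminates and martingales see \cite{BSV,Cassese}; stopped laminates are used in \cite{Bogdan2}.

Section 2 sets up a common description of laminates and their periodic mixtures, together with two energies. Section 3 constructs the mixture, and Section 4 proves the inequality for laminates. Theorem \ref{main} and a consequence for optimal control are derived in Section 5. Section 6 contains some remarks.

\section{Models of Composites and Their Energies}

We write $\xi^j$ for the components of a vector, $\xi\cdot\eta=\sum_j\xi^j\eta^j$, and $A[\xi]=\bar\xi\cdot A\xi$ for $\xi\in\C^n$. Put $D=A_1-A_0$ and $A_s=A_0+sD$. We always take $\nu$ so small, depending on $\theta$, that
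\begin{equation}\label{ell}
\frac\e2\,I\les A_0,\,A_1\les\frac2\e\,I.
\end{equation}
Constants $C$ depend only on $n$, and constants $C_\theta$ only on $n$ and $\theta$.

\subsection{Models}

The following is a version of the abstract setting of \cite[Section 12.7]{MiltonBook}.

\begin{definition}
A {\it model} consists of a probability space, a random variable $\chi$ with values in $\{0,1\}$, and a closed space $\sE$ of square integrable $\R^n$-valued random variables of mean zero, such that
\begin{equation}\label{null}
\E\big(U^jV^k-U^kV^j\big)=0,\qquad\forall\,U,V\in\sE,\quad 1\les j,k\les n.
\end{equation}
The elements of $\C^n+\sE+i\sE$ are called {\it gradients}. The real square integrable fields orthogonal to $\sE$ are called {\it currents}. The {\it fraction} of the model is $\sigma=\E\chi$, and its {\it effective matrix} is the symmetric matrix $A$ given by
\begin{equation}\label{eff}
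A[\xi]=\min_{V\in\sE}\E\,A_\chi[\xi+V],\qquad\xi\in\R^n.
\end{equation}
\end{definition}

We need two kinds of models.

\medskip
{\bf Laminates.} Let $W$ be a real Brownian motion starting at $0$. Let $(\mathcal F_t)$ be its completed natural filtration, and let $\mathcal F_\infty$ be the underlying $\sigma$-algebra. To each laminate we attach, by induction, a variable $\chi$ and a predictable process $\zeta$ of unit vectors. For the pure phase $A_j$ take $\chi=j$ and $\zeta\equiv e_1$. For a lamination \eqref{lam}, let $\tau_0$ be the exit time of $W$ from $(-\rho,1-\rho)$, and put $\zeta=e$ on $[0,\tau_0]$. After $\tau_0$, apply to the Brownian motion $W_{\tau_0+\,\cdot}-W_{\tau_0}$ the construction for $A'$ if $W_{\tau_0}=-\rho$, and that for $A''$ if $W_{\tau_0}=1-\rho$. These two branches have probabilities $1-\rho$ and $\rho$. Define
\begin{equation}\label{Elam}
\sE=\Big\{\int_0^\infty c_t\,\zeta_t\,dW_t\Bigm|c\hbox{ is real and predictable, }\ \E\int_0^\infty c_t^2\,dt<\infty\Big\}.
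\end{equation}
By It\^o's isometry this space is closed and satisfies \eqref{null}.

The model has the effective matrix of the laminate. Indeed, each $V\in\sE$ is of the form $be+V'$, where $b$ is $\mathcal F_{\tau_0}$-measurable with mean zero and, conditionally on $\mathcal F_{\tau_0}$, the field $V'$ lies in the space of the corresponding branch. Conversely, $b$ may be any multiple of $W_{\tau_0}$, and $V'$ may be chosen freely on each branch. By induction and Jensen's inequality, the minimum in \eqref{eff} equals
$$\min_{b\in\R}\Big\{(1-\rho)A'[\xi-\rho be]+\rho A''[\xi+(1-\rho)be]\Big\},$$
which is the quadratic form of \eqref{lam}. The same decomposition gives the usual {\it jump conditions}. Gradients on the two branches form a gradient if the difference of their means is a complex multiple of $e$. Currents on the two branches form a current if the difference of their means is orthogonal to $e$.

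\medskip
{\bf Periodic mixtures.} Divide the torus $\mathbb T^n=\R^n/\mathbb Z^n$ into finitely many measurable sets, and assign a laminate to each of them. On the product of $\mathbb T^n$ with the probability space of $W$, let $\chi(x,\cdot)$ be the variable of the laminate at $x$. Let $\sE$ consist of the square integrable fields $\nabla\varphi(x)+V(x,\cdot)$, where $\varphi\in W^{1,2}(\mathbb T^n)$ and $V(x,\cdot)$ lies in the space \eqref{Elam} of the laminate at $x$. This is again a model. A field is a current if it is a current for each $x$ and its mean at $x$ is divergence free on $\mathbb T^n$.

Let $a(x)$ be the effective matrix of the laminate at $x$. Minimizing first over $V$ in \eqref{eff}, we find
$$A[\xi]=\min_\varphi\int_{\mathbb T^n}a(x)[\xi+\nabla\varphi(x)]\,dx.$$
Hence $A$ is the $H$-limit of $a(kx)$ as $k\to\infty$ (see \cite{Allaire}). Since $a(\cdot)$ takes its values in $\Hcl$, it follows from \eqref{local} that
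\begin{equation}\label{inH}
A\in\Hcl\quad\hbox{for every periodic mixture of laminates.}
\end{equation}

\subsection{Two energies}

For any model and any $b\in\R^n$, put
\begin{equation}\label{Xi}
\Xi(b)=\max_{V\in\sE}\E\big(2\chi\,b\cdot V-A_\chi[V]\big)\ges0.
\end{equation}
Completing the square, we see that
\begin{equation}\label{dual}
\Xi(b)\les\E\,A_\chi^{-1}[J]\qquad\hbox{whenever $J-\chi b$ is a current.}
\end{equation}

For a vector $F\in\C^n$ we use the notation
$$F=(X,Y,R,T,F^5,\dots,F^n),\qquad G=g\cdot F=X-R,\qquad P=p\cdot F=Y-T,$$
and we define
\begin{align}
Q(\chi,F)&=\chi|X+iY-1|^2+\frac{1-\chi}\e|X+i\e Y|^2+\e|R+iT-\chi|^2+\sum_{j\ges5}|F^j|^2,\label{Q}\\
S(\chi,F)&=-\chi|P|^2+\kappa(1-\chi)\big(\theta|G|^2+\theta^{-1}|P|^2\big).\label{S}
\end{align}
Further, let
\begin{equation}\label{xi0}
r(s)=\frac{(1-\e)s(1-s)}{1-s+\e s},\qquad r_0=r\Big(\frac\theta2\Big),\qquad
\xi_0=\theta(e_1+e_3)-\frac{r_0}2\,e_1 .
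\end{equation}
Note that $0<r(s)\les s$ for $s\in(0,1)$. The second energy of a model is
\begin{equation}\label{K}
K=\min\Big\{\E\big(Q(\chi,F)+\nu S(\chi,F)\big)\Bigm|F\hbox{ is a gradient, }\E F=\xi_0\Big\}.
\end{equation}
The next result says that the energies we need can be read from the effective matrix and the fraction.

\begin{proposition}\label{read}
{\rm(i)} In every model the minimum \eqref{K} is attained at a unique $F$. One has $\E|F|^2\les C_\theta$ and $K\ges-C_\theta\nu$.

{\rm(ii)} The numbers $K$, $\Xi(g)$ and $\Xi(p)$ are affine functions of $(A,\sigma)$, and these functions do not depend on the model. For small $\nu$ they satisfy
\begin{equation}\label{slopes}
\frac{\partial\,\Xi(g)}{\partial\sigma}=-\frac1{\nu\kappa\theta},\qquad
\frac{\partial\,\Xi(p)}{\partial\sigma}=-\frac1{\nu(1+\kappa/\theta)},\qquad
\frac{\partial K}{\partial\sigma}\ges\frac{\e^2}\nu .
\end{equation}
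\end{proposition}

\begin{proof}
Let $\ell'=e_1+\e e_3$ and $\ell''=e_2+\e e_4$. Expanding \eqref{Q} and comparing with \eqref{pair} gives
$$Q+\nu S=A_\chi[F]-2\chi\re\big((\ell'+i\ell'')\cdot F\big)+(1+\e)\chi-2\im\big(\bar XY+\e\bar RT\big).$$
For a gradient with real mean, the last term has expectation zero by \eqref{null}. So \eqref{K} is a strictly convex problem. If $\Pi$ is the orthogonal projection onto $\sE+i\sE$, its Euler equation is
\begin{equation}\label{euler}
\Pi\big(A_\chi(F-\xi_0)\big)=\Pi(\chi b_0),\qquad b_0=\ell'-i\ell''-D\xi_0 .
\end{equation}
Together with \eqref{ell}, this gives $\E|F|^2\les C_\theta$. Since $Q\ges0$ and $S\ges-2|F|^2$, (i) follows.

Minimizing separately over the real and imaginary parts of $F$, we get
\begin{equation}\label{Kformula}
K=A_\sigma[\xi_0]+\sigma\big(1+\e-2\ell'\cdot\xi_0\big)-\Xi(\ell'-D\xi_0)-\Xi(\ell'').
\end{equation}
Also, \eqref{eff} can be written as $\Xi(D\xi)=(A_\sigma-A)[\xi]$. Now
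\begin{equation}\label{D}
D=-\frac{1-\e}\e\,e_1e_1^\top+(1-\e)\,e_2e_2^\top-\nu\kappa\theta\,gg^\top-\nu\Big(1+\frac\kappa\theta\Big)pp^\top ,
\end{equation}
and $e_1,e_2,g,p$ are linearly independent. Hence every $b=b_1e_1+b_2e_2+b_3g+b_4p$ is of the form $D\xi$. For such a $b$, the number $\Xi(b)$ is an affine function of $(A,\sigma)$, with $\sigma$-derivative
$$d(b):=D[\xi]=-\frac{\e b_1^2}{1-\e}+\frac{b_2^2}{1-\e}-\frac{b_3^2}{\nu\kappa\theta}-\frac{b_4^2}{\nu(1+\kappa/\theta)}.$$
This applies to $g$, $p$, $D\xi_0$, $\ell'=(1+\e)e_1-\e g$ and $\ell''=(1+\e)e_2-\e p$. By \eqref{Kformula}, $K$ is affine as well, and
$$\frac{\partial K}{\partial\sigma}=1+\e-d(\ell')-d(\ell'')=-\e(1+\e)+\frac{\e^2}\nu\Big(\frac1{\kappa\theta}+\frac1{1+\kappa/\theta}\Big).$$
This proves (ii).
\end{proof}

\section{A Periodic Mixture of Four Laminates}

\begin{theorem}\label{mixture}
For every sufficiently small $\theta>0$ there is a periodic mixture of four laminates, with fraction $\theta$ and with a geometry independent of $\nu$, such that for all sufficiently small $\nu>0$,
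\begin{equation}\label{upper}
\Xi(g)=0,\qquad \frac K\nu+\Xi(p)\les-\frac{\theta^3}{1000}.
\end{equation}
\end{theorem}

The building blocks are supplied by the next lemma, in which $A^\circ_\chi$ denotes $A_\chi$ at $\nu=0$.

\begin{lemma}\label{block}
Let $\theta$ be small, $\theta/2\les s\les3\theta/2$ and $\mu\in[-\theta,\theta]$. Let $\hat G\in\C$ lie in the disc $|\hat G|^2\les-r(s)\re\hat G$. Then there are a laminate of rank at most two with fraction $s$, a gradient $F$ and a real field $J$, all independent of $\nu$, such that:

{\rm(i)} $\E F=s(e_1+e_3)+\hat Ge_1$ and $Q(\chi,F)=0$;

{\rm(ii)} $\chi g$ and $J-\chi p$ are currents, $\E J^1=\mu$ and $J^3=0$;

{\rm(iii)} $\displaystyle\E\big(S(\chi,F)+(A^\circ_\chi)^{-1}[J]\big)\les s\big(\mu^2-2\mu\im\hat G\big)-\kappa\Big(\theta s+\frac{s^3}\theta\Big)\re\hat G+C\theta^4.$
\end{lemma}

\begin{proof}
Write $r=r(s)$ and $u=1-s+\e s$. Suppose first that $\hat G$ is on the boundary of the disc, so that $\hat G=ire^{i\alpha}\sin\alpha$ for some $\alpha\in\R$. Take the simple laminate of $A_0$ and $A_1$ with fraction $s$ and with normal parallel to
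$$z=\Big(\cos\alpha,\ -\frac{\sin\alpha}u,\ \cos\alpha,\ -\sin\alpha,\ 0,\dots,0\Big).$$
Since $1/u-1=r/(1-s)$ and $1-\e/u=r/s$, we have $g\cdot z=0$, $p\cdot z=-r\sin\alpha/(1-s)$, and
$$e^{i\alpha}(z^1+iz^2)=1-\frac{\hat G}{1-s},\qquad e^{i\alpha}(z^1+i\e z^2)=1+\frac{\hat G}s,\qquad e^{i\alpha}(z^3+iz^4)=1.$$
Therefore the gradient
$$F=s(e_1+e_3)+\hat Ge_1+(\chi-s)e^{i\alpha}z$$
satisfies (i). Moreover $G=\hat G$ and $P=i\hat G(\chi-s)/(1-s)$. As $|\hat G|\les s$, it follows that
\begin{equation}\label{ES}
\E S\les-s|\hat G|^2+\kappa\Big(\theta+\frac{s^2}\theta\Big)|\hat G|^2+C\theta^4 .
\end{equation}

Next, put $b=\mu\cos\alpha-r\sin\alpha$ and $J=\chi J_1+(1-\chi)J_0$, where
$$J_1=b\Big(\cos\alpha\;e_1-\frac{u\sin\alpha}{1-s}\,e_2\Big),\qquad J_0=\frac{\mu-sb\cos\alpha}{1-s}\,e_1 .$$
Then $\E J^1=\mu$ and
$$z\cdot(J_1-J_0)=\frac{b-\mu\cos\alpha}{1-s}=p\cdot z.$$
Together with $g\cdot z=0$ and the jump conditions, this gives (ii). Since $|b|+|J_0|\les C\theta$ and $\im\hat G=r\sin\alpha\cos\alpha$,
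$$\E(A^\circ_\chi)^{-1}[J]=s|J_1|^2+(1-s)\e|J_0|^2\les sb^2+C\theta^4\les s\big(|\hat G|^2-2\mu\im\hat G+\mu^2\big)+C\theta^4 .$$
Adding \eqref{ES} and using $|\hat G|^2=-r\re\hat G\les-s\re\hat G$, we obtain (iii).

An interior point $\hat G$ is a convex combination of two boundary points. Laminate the two corresponding simple laminates in these proportions, with normal $e_1$. The two means of $F$ differ by a multiple of $e_1$, the two means of $\chi g$ agree, and both means of $J-\chi p$ have first component $\mu$. So (i) and (ii) persist. So does (iii), because its right-hand side is affine in $\hat G$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{mixture}]
Let $w$ be the $1$-periodic function equal to $1$ on $[0,\frac12)$ and to $-1$ on $[\frac12,1)$. Its autocorrelation is the periodic function
$$\psi(x_3)=\int_0^1w(x_1+x_3)w(x_1)\,dx_1,\qquad \psi(x_3)=1-4|x_3|\quad\hbox{for }|x_3|\les\tfrac12,$$
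and $\int_0^1\psi^2=\frac13$. At the point $x\in\mathbb T^n$ we place the laminate and the fields of Lemma \ref{block} with
\begin{equation}\label{cell}
s=\theta\Big(1+\frac12w(x_1+x_3)\Big),\qquad \hat G=\frac{r_0}2\big(-1+iw(x_1)\big),\qquad \mu=\frac{r_0}4\psi(x_3).
\end{equation}
This is allowed, since $|\hat G|^2=-r_0\re\hat G$ and $r_0\les r(s)$ for small $\theta$. The laminate depends only on $(s,\hat G)$, which takes four values. The fraction of the mixture is $\theta$.

The mean of $F$ at $x$ is $s(e_1+e_3)+\hat Ge_1$. Because $s$ is a function of $x_1+x_3$ and $\hat G$ is a function of $x_1$, this is $\xi_0$ plus the gradient of a periodic function. So $F$ is admissible in \eqref{K}, and $K\les\nu\,\E S$.

The mean of $\chi g$ at $x$ is $sg$, which is divergence free. Hence $\chi g$ is a current and $\Xi(g)=0$. The mean of $J-\chi p$ at $x$ depends only on $(x_1,x_3)$, its first component is $\mu(x_3)$, and its third component vanishes. So it is divergence free, and \eqref{dual} applies with $b=p$.

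By \eqref{cell},
$$\int_0^1s\,dx_1=\theta,\qquad\int_0^1s\im\hat G\,dx_1=\theta\mu,\qquad\int_0^1s^3\,dx_1=\frac74\theta^3 .$$
Integrating Lemma \ref{block} (iii) and using $r_0=\theta/2+O(\theta^3)$, we arrive at
$$\limsup_{\nu\to0}\Big(\frac K\nu+\Xi(p)\Big)\les-\frac{\theta r_0^2}{48}+\frac{11}8\kappa r_0\theta^2+C\theta^4
\les\Big(-\frac1{192}+\frac{11}{3200}\Big)\theta^3+C\theta^4 .$$
The last bracket is less than $-0.0017$, and \eqref{upper} follows.
\end{proof}

\section{An Inequality for Laminates}

We now show that laminates cannot come close to \eqref{upper}.

\begin{theorem}\label{lower}
Fix a sufficiently small $\theta>0$ and let $\nu_k\downarrow0$. For each $k$ let a laminate of the pair \eqref{pair} with $\nu=\nu_k$ be given, with fraction $\sigma_k$ and energies $K_k$, $\Xi_k$. Suppose that
\begin{equation}\label{hyp}
\sigma_k\to\theta,\qquad\Xi_k(g)\to0,\qquad K_k\les0.
\end{equation}
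Then, with a constant $C$ independent of $\theta$,
$$\liminf_{k\to\infty}\Big(\frac{K_k}{\nu_k}+\Xi_k(p)\Big)\ges-C\theta^{49/16}.$$
\end{theorem}

The proof requires three lemmas. In the rest of this section we assume \eqref{hyp} and omit the index $k$. All limits and all symbols $o(1)$ refer to $k\to\infty$ with $\theta$ fixed, and $F$ is the minimizer in \eqref{K}.

For the stochastic calculus below we refer to \cite{RY}. Every square integrable variable $N$ generates a continuous martingale
$$N_t=\E(N\,|\,\mathcal F_t)=N_0+\int_0^t\dot N\,dW .$$
Under an integral over time, $N$ stands for $N_t$, and integrals without limits are over $(0,\infty)$. The martingale of $\chi$ is denoted by $s_t\in[0,1]$. We write $\|N\|^2=\E|N|^2$ for variables and $\tn{h}^2=\E\int|h_t|^2dt$ for processes. By \eqref{Elam} and \eqref{xi0},
\begin{equation}\label{rank}
\dot F=c\,\zeta\quad\hbox{with $c$ complex and $\zeta$ real};\qquad F_0=\xi_0,\quad G_0=-\frac{r_0}2,\quad P_0=0.
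\end{equation}

\subsection{Two kinds of layering}

Put
$$M=1+\sup_t|F_t|+\Big(\int|\dot F|^2dt\Big)^{1/2},\qquad \iota_t=\one_{\{|\dot s_t|<|\dot G_t|\}} .$$
The first lemma shows that, in the limit, $s$ does not move when $\iota=1$ and $G$ does not move when $\iota=0$.

\begin{lemma}\label{sep}
There is a $q>2$, depending on $\theta$, such that $\E M^q\les C_\theta$. Moreover,
\begin{gather}
\|R+iT-\chi\|+\|\chi(P-iG)\|+\|(1-\chi)(X+i\e Y)\|+\sum_{j\ges5}\|F^j\|\to0,\label{class}\\
\Big\|M\Big(\int\iota\,\dot s^2dt\Big)^{1/2}\Big\|+\Big\|\int|\dot s\,\dot G|\,dt\Big\|+\tn{(1-\iota)\dot G}\to0,\label{orth}\\
\tn{(|\dot R|^2+|\dot T|^2)^{1/2}-|\dot s|\,}+\tn{\iota\dot X-\dot G}+\tn{(1-\iota)(|\dot X|-|\dot s|)^+}\to0.\label{subord}
\end{gather}
\end{lemma}

\begin{proof}
For the first assertion we follow the argument of Meyers \cite{Meyers}. The projection in \eqref{euler} is $\Pi N=\int(\zeta\cdot\dot N)\zeta\,dW$. Its norm on $L^2$ is $1$, and by the Burkholder--Davis--Gundy inequalities its norm on $L^4$ is at most $C$. By interpolation, its norm on $L^q$ is at most a number that tends to $1$ as $q\downarrow2$, uniformly over all laminates. Write \eqref{euler} as
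$$F-\xi_0=\Pi\Big(\Big(I-\frac\e2A_\chi\Big)(F-\xi_0)+\frac\e2\chi b_0\Big).$$
By \eqref{ell}, the matrix $I-\frac\e2A_\chi$ has norm at most $1-\e^2/4$. So the Neumann series converges in $L^q$ for some $q>2$ depending on $\theta$, and $\E|F|^q\les C_\theta$. The inequalities of Doob and of Burkholder--Davis--Gundy now give $\E M^q\les C_\theta$.

Since $K\les0$, we have $\E Q\les-\nu\E S\les C_\theta\nu\to0$. This proves \eqref{class}, because
$$i\chi(P-iG)=\chi(X+iY-1)-\chi(R+iT-\chi).$$

Taking $V=\frac\e2\int\dot s\,(g\cdot\zeta)\zeta\,dW$ in \eqref{Xi}, we find $\frac\e2\tn{\dot s\,g\cdot\zeta}^2\les\Xi(g)\to0$. By \eqref{rank},
$$\E\int\big(\iota\dot s^2+(1-\iota)|\dot G|^2\big)dt\les\E\int|\dot s\,\dot G|\,dt\les\tn{c}\;\tn{\dot s\,g\cdot\zeta}\to0 .$$
As $s$ is bounded, all moments of $\int\dot s^2dt$ are bounded. Hence $\int\iota\dot s^2dt\to0$ in every $L^{q'}$ with $q'<\infty$, and H\"older's inequality disposes of the first term of \eqref{orth}. The variable $\int|\dot s\dot G|dt\les CM(\int\dot s^2dt)^{1/2}$ is bounded in $L^{q'}$ for $2<q'<q$ and tends to $0$ in $L^1$. So it tends to $0$ in $L^2$. This proves \eqref{orth}.

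Since $\zeta$ is real, $|\dot R+i\dot T|^2=|\dot R|^2+|\dot T|^2$. Thus the first term of \eqref{subord} is at most $\|R+iT-\chi\|$. In particular, $\tn{\iota\dot R}\to0$ and $\tn{(|\dot R|-|\dot s|)^+}\to0$. The other two terms then tend to $0$ by \eqref{orth} and $\dot X=\dot G+\dot R$.
\end{proof}

By the Cauchy--Schwarz inequality, \eqref{orth} implies
\begin{equation}\label{err}
\E\Big(M\int\iota\,|\dot s|\,|\dot F|\,dt\Big)\to0 .
\end{equation}
In each application of It\^o's formula below, the process and its drift are dominated by the integrable variable $C_\theta M^2(1+\int\dot s^2dt)$. So the stochastic integrals have expectation zero.

\subsection{Estimates for $G$}

Let $m=\|(1-\chi)P\|$. The next lemma controls the quadratic variation of $G$, both where $s$ is large and where it is small.

\begin{lemma}\label{var}
Let $\lambda\in(0,\frac12]$ be fixed, and let $\tau$ be a stopping time, which may depend on $k$. Then
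\begin{gather}
\theta^2G_0^2+\E\int s^2|\dot G|^2dt\les m^2+o(1),\label{large}\\
\E\,\chi|G|^2=\theta G_0^2+\E\int s|\dot G|^2dt+o(1),\label{mid}\\
\E\,\chi|G-G_\tau|^2=\E\int_\tau^\infty s|\dot G|^2dt+o(1),\label{midtau}\\
\E\int_\tau^\infty\one_{\{s\les\lambda\}}|\dot G|^2dt\les20\lambda^2\,\PP(\tau<\infty)+4\e^2\|Y\|^2+o(1).\label{small}
\end{gather}
\end{lemma}

\begin{proof}
By \eqref{class}, $m=\|P-i\chi G\|+o(1)$. The product rule gives
$$P-i\chi G=-i\sigma G_0+\int\big(\dot P-is\dot G-iG\dot s\big)dW-i\int\dot s\,\dot G\,dt .$$
By \eqref{orth}, the last term tends to $0$ in $L^2$, and $\tn{\iota G\dot s}\to0$. Therefore
$$m^2\ges\theta^2G_0^2+\tn{\iota(\dot P-is\dot G)}^2+o(1).$$
Since $\zeta$ is real, $|\dot P-is\dot G|=|c|\,|p\cdot\zeta-is\,g\cdot\zeta|\ges s|\dot G|$. As $\tn{(1-\iota)\dot G}\to0$, we get \eqref{large}.

For \eqref{mid} and \eqref{midtau}, apply It\^o's formula to $s_t|N_t|^2$ with $N_t=G_t$ and with $N_t=G_t-G_{t\wedge\tau}$. The drift is $s|\dot N|^2+2\dot s\re(\bar N\dot N)$. Its second term contributes at most $C\|M\|\,\|\int|\dot s\dot G|dt\|$, which tends to $0$.

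To prove \eqref{small}, define for $v\in\R$, $s\in[0,1]$ and $z\in\C$
$$h(v)=\frac1{2\lambda}\int_{-\lambda}^\lambda\big((v+v')^+\big)^2dv',\qquad
\omega(z)=\sqrt{|z|^2+4\lambda^2},\qquad\Phi(s,z)=(1-s)\,h\big(\omega(z)-s\big).$$
The function $h$ is of class $C^2$, with $h,h'\ges0$ and $0\les h''\les2$. For $v\ges\lambda$ it equals $v^2+\lambda^2/3$. In particular, $h'(\omega-s)\les2\omega$. The second derivative of $\Phi$ in a direction $(a,b)\in\R\times\C$ is
$$\Phi''=(1-s)\big[(\omega'-a)^2h''+\omega''h'\big]+2a(a-\omega')h'.$$
Here $h',h''$ are evaluated at $\omega-s$, and $\omega',\omega''$ are the derivatives of $\omega$ in the direction $b$. They satisfy $|\omega'|\les|b|$ and $\omega''=(|b|^2-\omega'^2)/\omega$. The square bracket is nonnegative, so
\begin{equation}\label{Phi0}
\Phi''\ges-4\omega\,|a|\,(|b|-|a|)^+ .
\end{equation}
If $s\les\lambda$, then $1-s\ges\frac12$ and $\omega-s\ges\omega/2\ges\lambda$. In this case $h''=2$ and $h'\ges\omega$, and the square bracket is at least $|b|^2-4|a||b|$. Hence, for all $s$,
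\begin{equation}\label{Phi1}
\Phi''\ges\frac12\one_{\{s\les\lambda\}}|b|^2-(2+4\omega)|a||b| .
\end{equation}

We apply It\^o's formula to $\Phi(s_t,X_t)$ on $[\tau,\infty)$, so that $(a,b)=(\dot s,\dot X)$. We use \eqref{Phi0} when $\iota=0$ and \eqref{Phi1} when $\iota=1$. The negative term in \eqref{Phi1} contributes $o(1)$ by \eqref{err}. The one in \eqref{Phi0} contributes at most
$$C\,\Big\|M\Big(\int\dot s^2dt\Big)^{1/2}\Big\|\;\tn{(1-\iota)(|\dot X|-|\dot s|)^+},$$
which tends to $0$ by \eqref{subord}. Since $\Phi\ges0$ and $\Phi(\chi,X)\les(1-\chi)|X|^2+5\lambda^2$, we obtain
$$\frac14\,\E\int_\tau^\infty\iota\,\one_{\{s\les\lambda\}}|\dot X|^2dt\les5\lambda^2\,\PP(\tau<\infty)+\E(1-\chi)|X|^2+o(1).$$
In view of \eqref{subord} and \eqref{class}, this is \eqref{small}.
\end{proof}

\begin{lemma}\label{size}
For all large $k$,
$$\|G\|\les C\theta,\qquad m\les C\theta^2,\qquad \E\,\chi|G|^2+\|P\|^2\les C\theta^3,\qquad\|F\|^2\les C\theta .$$
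\end{lemma}

\begin{proof}
We have $\E S\les K/\nu\les0$. Using \eqref{class}, \eqref{mid}, the Cauchy--Schwarz inequality and \eqref{large}, we deduce that
$$\frac\kappa\theta m^2\les\E\,\chi|P|^2=\E\,\chi|G|^2+o(1)\les\|G\|\,m+o(1).$$
Hence
\begin{equation}\label{mG}
m\les\frac\theta\kappa\|G\|+o(1),\qquad \E\,\chi|G|^2+\|P\|^2\les C\theta\|G\|^2+o(1).
\end{equation}
By \eqref{subord}, $\|R\|^2+\|T\|^2=\theta^2+\tn{\dot s}^2+o(1)=\theta+o(1)$. Since $X=R+G$ and $Y=T+P$,
\begin{equation}\label{FG}
\|F\|^2\les C\big(\theta+\|G\|^2\big)+o(1).
\end{equation}
Now take $\tau=0$ and $\lambda=2\theta/\kappa$. By \eqref{large}, \eqref{small}, \eqref{mG} and \eqref{FG},
$$\|G\|^2\les G_0^2+20\lambda^2+4\e^2\|Y\|^2+\frac{m^2}{\lambda^2}+o(1)\les C\theta^2+\Big(C\theta^4+\frac14\Big)\|G\|^2+o(1).$$
For small $\theta$ this gives $\|G\|\les C\theta$. The other bounds follow from \eqref{mG} and \eqref{FG}.
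\end{proof}

\subsection{The test field}

\begin{proof}[Proof of Theorem \ref{lower}]
By \eqref{class}, $K/\nu\ges\E S\ges-\E\,\chi|G|^2+o(1)$. So it suffices to prove that
\begin{equation}\label{goal}
\Xi(p)\ges\E\,\chi|G|^2-C\theta^{49/16}+o(1).
\end{equation}

{\it Step 1. Truncation of $G$.} Let $\widetilde G=G_0+\int\iota\dot X\,dW$. By \eqref{subord}, $\|\widetilde G-G\|\to0$. Put
$$\delta=\theta^{3/4},\qquad\tau=\inf\big\{t\bigm|\max(|\widetilde G_t|,|X_t|)\ges\delta\big\},\qquad\gamma=\widetilde G_\tau .$$
The martingales are continuous and $|G_0|,|X_0|<\delta$. Thus $|\gamma_t|\les\delta$ for all $t$, and $|X_t|\les\delta$ for $t\les\tau$. By \eqref{class} and Lemma \ref{size},
$$\E|X|\les\sqrt\sigma\,\|X\|+\e\|Y\|+o(1)\les C\theta .$$
Doob's maximal inequality then gives $\PP(\tau<\infty)\les(\E|\widetilde G|+\E|X|)/\delta\les C\theta^{1/4}$. We apply Lemma \ref{var} with $\lambda=\theta^{15/16}$, noting that $\|\gamma-G_\tau\|\to0$ and $s\les\lambda\one_{\{s\les\lambda\}}+s^2/\lambda$. For large $k$ this yields
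\begin{equation}\label{trunc}
\E\,\chi|G-\gamma|^2\les C\Big(\lambda^3\theta^{1/4}+\lambda\e^2\theta+\frac{\theta^4}\lambda\Big)\les C\theta^{49/16}.
\end{equation}
In particular, $\|\chi\gamma\|\les C\theta^{3/2}$.

\smallskip
{\it Step 2. Definition of the test field.} Let $\iota'_t=\iota_t\one_{\{t\les\tau\}}$, so that $\dot\gamma=\iota'\dot X$. Put
$$\beta_t=\gamma_t-\iota'_tX_t,\qquad V=\int\im(\bar\beta\dot F)\,dW=\int\im(\bar\beta c)\,\zeta\,dW .$$
Since $|\beta|\les2\delta$, we have $V\in\sE$ and $\|V^j\|\les2\delta\|F^j\|$ for each $j$.

Let $v\in\R^n$ and $Z=v\cdot F$. By \eqref{rank}, the product $\overline{\dot\gamma}\,\dot Z=\iota'|c|^2\zeta^1(v\cdot\zeta)$ is real, and so is $\bar\gamma_0Z_0$. Hence $\im(\bar\gamma_tZ_t)$ is a square integrable martingale starting at $0$, and the product rule gives
\begin{equation}\label{key}
\im(\bar\gamma Z)-v\cdot V=\int\iota'\im\big(\overline{\dot X}\,Z+\bar X\dot Z\big)\,dW .
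\end{equation}
For $v=e_1$ the integrand vanishes. Thus
\begin{equation}\label{V1}
V^1=\im(\bar\gamma X).
\end{equation}
This is the truncated Jacobian of the Introduction. For $v=p$, we multiply \eqref{key} by $\chi$ and take expectations. The right-hand side tends to $0$ by It\^o's isometry and \eqref{err}. With \eqref{class} we get
\begin{equation}\label{gain}
\E\,\chi\,p\cdot V=\E\,\chi\im(\bar\gamma P)+o(1)=\E\,\chi\re(\bar\gamma G)+o(1).
\end{equation}

{\it Step 3. Energy of the test field.} By \eqref{pair},
$$A_\chi[V]\les|V^1|^2+|V^2|^2+\frac{1-\chi}\e|V^1|^2+\e\big(|V^3|^2+|V^4|^2\big)+\sum_{j\ges5}|V^j|^2+C_\theta\nu|V|^2 .$$
The term with the large coefficient is controlled by \eqref{V1} and \eqref{class}:
$$\frac1\e\,\E(1-\chi)|V^1|^2\les\frac{\delta^2}\e\,\E(1-\chi)|X|^2\les\e\delta^2\|Y\|^2+o(1).$$
Consequently,
$$\E A_\chi[V]\les\|V^1\|^2+\|V^2\|^2+C\e\delta^2\theta+o(1).$$
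Next, $(\dot X,\dot Y)=(\dot R,\dot T)+(\dot G,\dot P)$. By \eqref{subord}, \eqref{orth} and Lemma \ref{size},
$$\big(\|V^1\|^2+\|V^2\|^2\big)^{1/2}\les\tn{\beta\,(\dot R,\dot T)}+2\delta\big(\|G\|+\|P\|\big)\les\tn{\gamma\dot s}+C\delta\theta+o(1).$$
The drift of $s_t^2|\gamma_t|^2$ is $|\gamma|^2\dot s^2+s^2|\dot\gamma|^2+4s\dot s\re(\bar\gamma\dot\gamma)$, and the last term contributes $o(1)$ by \eqref{err}. So $\tn{\gamma\dot s}\les\|\chi\gamma\|+o(1)$. Since $\|\chi\gamma\|\les C\theta^{3/2}$ and $\delta\theta=\theta^{7/4}$, we conclude that
\begin{equation}\label{cost}
\E A_\chi[V]\les\E\,\chi|\gamma|^2+C\theta^{13/4}+o(1).
\end{equation}

Finally, we insert $V$ in \eqref{Xi}. By \eqref{gain} and \eqref{cost},
$$\begin{aligned}
\Xi(p)&\ges\E\,\chi\big(2\re(\bar\gamma G)-|\gamma|^2\big)-C\theta^{13/4}+o(1)\\
&=\E\,\chi|G|^2-\E\,\chi|G-\gamma|^2-C\theta^{13/4}+o(1).
\end{aligned}$$
Together with \eqref{trunc}, this proves \eqref{goal}.
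\end{proof}

\section{Proof of the Main Theorem and a Consequence}

The laminates that approximate a given matrix need not have the fraction of our mixture. Proposition \ref{read} removes this difficulty.

\begin{proof}[Proof of Theorem \ref{main}]
(i) Fix $\theta$ so small that Theorems \ref{mixture} and \ref{lower} apply and that $C\theta^{1/16}<1/1000$, where $C$ is the constant of Theorem \ref{lower}. Let $A^*$ be the effective matrix of the mixture of Theorem \ref{mixture}, and let $K^*$, $\Xi^*$ be its energies. By \eqref{inH}, $A^*\in\Hcl$. By \eqref{upper}, $K^*<0$ for small $\nu$.

Suppose that $A^*\in\sL(A_0,A_1)$ for a sequence of values $\nu\downarrow0$. For each such $\nu$ there are laminates whose effective matrices tend to $A^*$ and whose fractions tend to some $\sigma\in[0,1]$. By Proposition \ref{read} (ii), their energies $K$, $\Xi(g)$, $\Xi(p)$ have limits $K'$, $\Xi'(g)$, $\Xi'(p)$. These are the values of the corresponding affine functions at $(A^*,\sigma)$, while the energies of the mixture are the values at $(A^*,\theta)$. From \eqref{slopes} and $\Xi^*(g)=0$ we get
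$$0\les\Xi'(g)=\frac{\theta-\sigma}{\nu\kappa\theta},$$
so that $\sigma\les\theta$. Then Proposition \ref{read} (i) and \eqref{slopes} give
$$-C_\theta\nu\les K'\les K^*-\frac{\e^2}\nu(\theta-\sigma).$$
It follows that $0\les\theta-\sigma\les C_\theta\nu^2$. Using \eqref{slopes} once more, we find
$$K'\les K^*<0,\qquad\Xi'(g)\les C_\theta\nu,\qquad\Xi'(p)\les\Xi^*(p)+C_\theta\nu .$$
For each $\nu$ choose one of the approximating laminates, far enough along its sequence. We obtain laminates that satisfy \eqref{hyp} and
$$\limsup_{\nu\to0}\Big(\frac K\nu+\Xi(p)\Big)\les-\frac{\theta^3}{1000}<-C\theta^{49/16}.$$
This contradicts Theorem \ref{lower}.

(ii) Let $\eta>0$ and $(1+\eta)^{-1}A_j\les A_j'\les(1+\eta)A_j$ for $j=0,1$. Both $H$-limits and the operation \eqref{lam} are monotone and positively homogeneous in the coefficients (see \cite{Allaire}). We use the same geometries for the two pairs, passing to subsequences when necessary. It follows that each element $A$ of the $H$-closure of one pair has a counterpart $A'$ for the other pair with $(1+\eta)^{-1}A\les A'\les(1+\eta)A$. The same is true for $\sL$. So both compact sets depend continuously on the pair in the Hausdorff metric, and the set of pairs for which they differ is open.

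Let $U$ be an invertible matrix, and replace $A_j$ by $UA_jU^\top$. By the change of variables $x\mapsto Ux$, both sets are then transformed by $A\mapsto UAU^\top$. For the pair \eqref{pair}, choose $U$ so that $UA_1U^\top=I$ and $UA_0U^\top$ is diagonal. By \eqref{D}, the matrix $A_0-A_1$ has exactly one negative eigenvalue. So exactly one diagonal entry of $UA_0U^\top$ is less than $1$.
\end{proof}

We now return to optimal control. Let $A_0,A_1,A^*$ be as in Theorem \ref{main} (i). For a coefficient $a(\cdot)$ and $1\les j\les n$, let $y_j$ solve $\nabla\cdot(a\nabla y_j)=0$ in $\Omega$ with $y_j=x_j$ on $\partial\Omega$. Consider the following cost, which tracks the temperatures and the fluxes:
$$\mathcal J(a(\cdot))=\sum_{j=1}^n\Big(\|y_j-x_j\|^2_{L^2(\Omega)}+\|a\nabla y_j-A^*e_j\|^2_{W^{-1,2}(\Omega;\R^n)}\Big).$$

\begin{corollary}
The functional $\mathcal J$ is continuous under $H$-convergence, and its infimum over $L^\infty(\Omega;\{A_0,A_1\})$ is zero. It has no minimizer in $L^\infty(\Omega;\sL(A_0,A_1))$.
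\end{corollary}

\begin{proof}
Under $H$-convergence the states converge weakly in $W^{1,2}(\Omega)$ and the fluxes converge weakly in $L^2(\Omega;\R^n)$ (see \cite{Allaire}). Continuity follows by compact embedding. The constant control $A^*$ has cost zero and is an $H$-limit of controls with values in $\{A_0,A_1\}$. So the infimum is zero over both sets of controls. If $\mathcal J(a(\cdot))=0$, then $y_j=x_j$ and $a(x)e_j=A^*e_j$ almost everywhere, for every $j$. Thus $a(x)=A^*\notin\sL(A_0,A_1)$ almost everywhere.
\end{proof}

\section{Concluding Remarks}

For two conductors of fixed orientation, lamination generates the $H$-closure of every pair if $n\les2$, and it does not if $n\ges4$. We have not settled the case $n=3$. Our argument uses two independent planes, each carrying an equation of Cauchy--Riemann type, and their difference gives the relation $P=iG$ in phase $1$. We do not know a substitute for this relation in three variables.

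The pair \eqref{pair} has high contrast and the mixture is dilute. The proof gives no useful numerical value for the distance from $A^*$ to $\sL(A_0,A_1)$. It also does not decide whether the two closures can differ for pairs that are arbitrarily close to each other.

Finally, there is no conflict with the use of laminates for the principal eigenvalue in \cite{LY}. That cost involves one gradient at each point, and for one given field the arithmetic and harmonic mean bounds on the energy are each attained by a simple laminate. Our test combines the responses to several applied fields. For costs of that kind, Theorem \ref{main} shows that the full $H$-closure cannot in general be replaced by laminates.

\end{document}
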